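\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\osc}{osc}

\title{Cram\'er large deviations for almost additive functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q_n$ be a function of $n$ i.i.d.\ random elements which is additive under concatenation of blocks, up to a uniformly bounded defect. Assuming that $Q_1$ has an exponential moment and that $\Var Q_n$ is unbounded, we prove Cram\'er's expansion in its complete classical form: for some $\alpha>0$ and all $0\le x\le\alpha\sqrt n$, the ratio of the tail of the standardized $Q_n$ to the normal tail equals $\exp\{x^3n^{-1/2}\zeta(x/\sqrt n)\}(1+O((1+x)/\sqrt n))$. No spectral gap, rate of decay of dependence or condition on a quadratic characteristic is required. The function $\zeta$ is continuous, but its modulus of continuity at $0$ can be arbitrarily bad, so there is in general no Cram\'er series. The theorem fails if the defect only satisfies a conditional Cram\'er condition.

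\medskip\noindent
\textbf{R\'esum\'e.} Nous d\'emontrons le d\'eveloppement de Cram\'er, avec son reste classique, pour les fonctionnelles d'une suite i.i.d.\ qui sont additives \`a une erreur born\'ee pr\`es, sous une condition de moment exponentiel et lorsque la variance n'est pas born\'ee. La s\'erie de Cram\'er est remplac\'ee par une fonction continue.
\end{abstract}

\section{Introduction}

Let $X_n$ be the standardized sum of $n$ nondegenerate i.i.d.\ random variables with an exponential moment, and let $\Phi$ be the standard normal distribution function. The theorem of Cram\'er \cite{Cr}, in the form given by Petrov \cite{Pe}, says that for $0\le x=o(\sqrt n)$,
\begin{equation}\label{cramer}
\frac{\PP(X_n>x)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{\sqrt n}\,\zeta\Big(\frac{x}{\sqrt n}\Big)\Big\}\Big(1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big),
\end{equation}
where $\zeta$, the Cram\'er series, is analytic near $0$.

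Much work has gone into carrying \eqref{cramer} over to martingales $X_n=\sum_{i\le n}\xi_i$ whose quadratic characteristic $\langle X\rangle_n$ is close to $1$. Bounded differences were treated by Ra\v{c}kauskas \cite{Ra} and, through a change of probability measure, by Grama and Haeusler \cite{GH}. Fan, Grama and Liu \cite{FGL13} reached the range $x=o(\sqrt n)$ under a conditional Bernstein condition; see also Fan and Shao \cite{FS}. In \cite{FGL14}, which is our starting point, Fan, Grama and Liu turned to the conditions
\begin{equation}\label{source}
\E\big(e^{c\sqrt n|\xi_i|}\,\big|\,\mathcal F_{i-1}\big)\le C,\qquad \|\langle X\rangle_n-1\|_\infty\le\delta^2,
\end{equation}
with $\delta$ small. These works estimate the size of the exponent in \eqref{cramer} but do not identify it, so they give no asymptotic equivalent of the tail beyond $x=o(n^{1/6})$.

The first condition in \eqref{source}, the conditional Cram\'er condition, is attractive because it holds for the Doob martingales of nonlinear functionals, such as the polymer free energy studied by Liu and Watbled \cite{LW}. The second condition seldom holds for them. Already for $\sum_i\omega_{i-1}\omega_i$, with $\omega_i$ independent and uniform on $\{-1,0,1\}$, the quadratic characteristic vanishes with positive probability.

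Our aim is to prove the whole of \eqref{cramer}, with no condition on $\langle X\rangle_n$, for functionals $Q_n$ of an i.i.d.\ sequence that are additive up to a bounded error. We assume only Cram\'er's condition for $Q_1$ and a nonzero limiting variance. The Doob martingale of such a functional satisfies the first condition in \eqref{source}. The class contains every measurable quasimorphism of a group evaluated along a random walk, subject to these two assumptions.

For quasimorphisms, Bj\"orklund and Hartnick \cite{BH} proved the central limit theorem and the law of the iterated logarithm by martingale approximation. Mathieu and Sisto \cite{MS} proved the central limit theorem when the additivity errors are bounded in $L^2$. Tsirelson \cite{Ts} used repeated halving to get a moderate deviation principle, for $x=o(\sqrt n/\log n)$, for processes that split into independent parts with an exponentially integrable error. The expansions of type \eqref{cramer} that we know of use more structure. Xiao, Grama and Liu \cite{XGL1,XGL2} obtained them for products of random matrices from a spectral gap. Jirak \cite{Ji} obtained them, up to a power of $n$ less than $1/2$, under polynomial decay of coupling coefficients. Neither assumption is available here. In fact we show that $\zeta$ need not be differentiable, which rules out analytic perturbation theory.

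We too use a change of measure. Under the conjugate measure with parameter $\lambda$, each doubling of the length may multiply the variance per unit length by $1+O(\lambda)$, and the number of doublings is unbounded. Our main tool, Lemma \ref{key}, shows that boundedness of the additivity error forces these changes to be absolutely summable.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the parameters $c_0,c_1,D,\sigma$ below. We write $\theta$ for a quantity with $|\theta|\le1$, and $\DD=\{1,2,4,8,\dots\}$.

\section{Main Results}

Let $(\omega_i)_{i\in\mathbb Z}$ be the coordinates on a product of copies of a standard Borel space, i.i.d.\ under $\PP$, and let $T$ be the shift, $(T\omega)_i=\omega_{i+1}$. Let $Q_n$ be a real measurable function of $\omega_1,\dots,\omega_n$, with $Q_0=0$. Put $Q(a,b]=Q_{b-a}\circ T^a$. The \emph{defect} of $Q$ is $\Delta_{m,n}=Q(0,m+n]-Q(0,m]-Q(m,m+n]$. Our conditions involve three positive constants $c_0,c_1,D$:
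\begin{description}
\item[(A1)] $\E\exp\{c_0|Q_1|\}\le c_1$;
\item[(A2)] $|\Delta_{m,n}|\le D$ a.s.\ for all $m,n\ge1$.
\end{description}
By Lemma \ref{limits}, the limits
\[
\ell=\lim\frac{\E Q_n}n,\qquad \sigma^2=\lim\frac{\Var Q_n}n,\qquad \Lambda(\lambda)=\lim\frac1n\log\E e^{\lambda(Q_n-n\ell)}\quad(|\lambda|\le c_0)
\]
exist, and $\sigma>0$ if and only if $\Var Q_n$ is unbounded. In that case set
\[
X_n=\frac{Q_n-n\ell}{\sigma\sqrt n},\qquad \Lambda^*(a)=\sup_{|\lambda|\le c_0}\big(\lambda a-\Lambda(\lambda)\big),\qquad \zeta(t)=\frac{t^2/2-\Lambda^*(\sigma t)}{t^3}\quad(t\neq0).
\]
For i.i.d.\ sums, $\zeta$ is the Cram\'er series.

\begin{theorem}\label{main}
Suppose that (A1) and (A2) hold and that $\sigma>0$. There are $\alpha,C>0$, depending only on $c_0,c_1,D,\sigma$, such that $\zeta$ extends continuously to $[-\alpha,\alpha]$, $|\zeta|\le C$ there, and for all $n\ge1$ and $0\le x\le\alpha\sqrt n$,
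\begin{align}
\frac{\PP(X_n>x)}{1-\Phi(x)}&=\exp\Big\{\frac{x^3}{\sqrt n}\,\zeta\Big(\frac x{\sqrt n}\Big)\Big\}\Big(1+\theta C\,\frac{1+x}{\sqrt n}\Big),\label{upper}\\
\frac{\PP(X_n<-x)}{\Phi(-x)}&=\exp\Big\{-\frac{x^3}{\sqrt n}\,\zeta\Big(-\frac x{\sqrt n}\Big)\Big\}\Big(1+\theta C\,\frac{1+x}{\sqrt n}\Big).\label{lower}
\end{align}
Both equalities remain true if $Q_n$ is replaced in $X_n$ by any random variable within distance $D$ of $Q_n$.
\end{theorem}

In particular, both ratios tend to $1$ for $x=o(n^{1/6})$, and the moderate deviation principle holds at every scale $o(\sqrt n)$. The theorem also gives the polynomial factor for small linear deviations: for fixed $0<a\le\sigma\alpha$ and $n\to\infty$,
\[
\PP(Q_n-n\ell>na)=\frac{\sigma}{a\sqrt{2\pi n}}\,e^{-n\Lambda^*(a)}\big(1+O(a)+o(1)\big).
\]

Theorem \ref{main} applies to the following examples whenever $\sigma>0$.
\begin{enumerate}
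\item \emph{Quasimorphisms.} Let $\varphi$ be a measurable function on a standard Borel group with $\sup_{g,h}|\varphi(gh)-\varphi(g)-\varphi(h)|<\infty$, and suppose that $\varphi(\omega_1)$ has an exponential moment. Take $Q_n=\varphi(\omega_1\cdots\omega_n)$. One instance is $\varphi(g)=g(0)$ on the lifts of orientation preserving circle homeomorphisms, with no smoothness or contraction assumed.
\item \emph{Eigenvalue counts.} Let $W$ be a finite graph. Let $Q_n$ be the number of eigenvalues below a given energy of the Anderson Hamiltonian on $\{1,\dots,n\}\times W$, with an arbitrary i.i.d.\ potential. Cutting the strip is a perturbation of rank $2|W|$, so $D=2|W|$.
\item \emph{Stationary martingales.} Let $\xi_i=f(\omega_i,\omega_{i-1},\dots)$ have an exponential moment. Suppose that changing $(\omega_j)_{j\le0}$ changes $\xi_1+\dots+\xi_n$ by at most a constant independent of $n$. This sum is then within bounded distance of its conditional expectation $Q_n$ given $\omega_1,\dots,\omega_n$, and $Q_n$ satisfies (A1) and (A2). The $\xi_i$ may be martingale differences with degenerate conditional variances, although the martingale property is not needed.
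\end{enumerate}

The second theorem shows that neither the regularity of $\zeta$ nor condition (A2) can be improved in the most natural way.

\begin{theorem}\label{sharp}
(i) For every nondecreasing $w:(0,1)\to(0,\infty)$ with $w(0+)=0$, there is a functional satisfying (A1), (A2) and $\sigma>0$ such that $\limsup_{t\downarrow0}|\zeta(t)-\zeta(0)|/w(t)=\infty$.

(ii) There is a functional $(Q_n)$ which is a martingale with $\E Q_n^2=n$, and which satisfies (A1) and
\[
\sup_{m,n}\big\|\E\big(e^{|\Delta_{m,n}|}\,\big|\,\omega_1,\dots,\omega_m\big)\big\|_\infty<\infty,
\]
but for which there are no $\alpha,C>0$ such that $\PP(Q_n>x\sqrt n)\le(1-\Phi(x))\,e^{C(1+x^3)/\sqrt n}$ for all $n$ and all $0\le x\le\alpha\sqrt n$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

Conditions (A1) and (A2) are in force in Sections 3 and 4.

\begin{lemma}\label{limits}
The limits $\ell,\sigma^2,\Lambda$ exist. For all $n$ and $|\lambda|\le c_0$,
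\[
|\E Q_n-n\ell|\le D,\qquad \big|\sqrt{\Var Q_n}-\sigma\sqrt n\big|\le3D,\qquad \big|\log\E e^{\lambda(Q_n-n\ell)}-n\Lambda(\lambda)\big|\le D|\lambda|.
\]
\end{lemma}

\begin{proof}
If $|u_{m+n}-u_m-u_n|\le d$ for all $m,n$, Fekete's lemma applied to $d\pm u_n$ gives a number $u$ with $|u_n-nu|\le d$. This proves the first and third claims. The numbers $s_n=\sqrt{\Var Q_n}$ satisfy $|s_{m+n}-(s_m^2+s_n^2)^{1/2}|\le D$. Hence $\bar s_n=\lim_k2^{-k/2}s_{2^kn}$ exists, $|s_n-\bar s_n|\le3D$, and $\bar s_{m+n}^2=\bar s_m^2+\bar s_n^2$. So $\bar s_n=\bar s_1\sqrt n$.
\end{proof}

From now on $\sigma>0$. Subtracting $n\ell$ from $Q_n$, we also assume $\ell=0$, so that $\Lambda\ge0$. Our conjugate measure is a Gibbs state, built as in Bowen \cite{Bo}.

\begin{lemma}\label{gibbs}
For $0\le\lambda\le c_0/2$ there is a $T$-invariant probability $\PP_\lambda$ whose marginal on each window $(a,b]$ has a density $p_{(a,b]}$ with respect to $\PP$ satisfying
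\begin{equation}\label{density}
\big|\log p_{(a,b]}-\lambda Q(a,b]+(b-a)\Lambda(\lambda)\big|\le5D\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Let $(a,b]\subset(s,t]$. By (A2), used twice, and Lemma \ref{limits}, used three times, the probability proportional to $e^{\lambda Q(s,t]}\,d\PP$ satisfies \eqref{density}. Average these probabilities over $(s,t]=(-N-k,2N-k]$, $1\le k\le N$. The average differs from its shift by at most $2/N$ in total variation. On each fixed window its densities are, for large $N$, dominated by one integrable function. So they converge weakly in $L^1$ along a subsequence, which we choose to serve all windows. The limits are consistent and shift invariant and satisfy \eqref{density}. Kolmogorov's theorem gives $\PP_\lambda$.
\end{proof}

Write $\E_\lambda$ for the corresponding expectation, and put
\[
Y(a,b]=Q(a,b]-\E_\lambda Q_{b-a},\qquad Y_n=Y(0,n],\qquad \eps=16D\lambda.
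\]
The defect of $Y$ is at most $2D$. Let $\PP'_\lambda$, with expectation $\E'_\lambda$, be the product of the $\PP_\lambda$-laws of the past $(\omega_i)_{i\le0}$ and the future $(\omega_i)_{i\ge1}$. On the window $(-s,t]$, the density of $\PP_\lambda$ with respect to $\PP'_\lambda$ is
\[
\psi_{s,t}=\frac{p_{(-s,t]}}{p_{(-s,0]}\,p_{(0,t]}}\in[e^{-\eps},e^{\eps}]\qquad(p_\emptyset=1).
\]
Hence $\psi=d\PP_\lambda/d\PP'_\lambda$ exists, lies in $[e^{-\eps},e^\eps]$, and $\psi_{s,t}=\E'_\lambda(\psi\mid\omega_i,\,-s<i\le t)$. This formula also defines $\psi_{s,t}$ when $s$ or $t$ is infinite. We denote the norms of $L^2(\PP_\lambda)$ and $L^2(\PP'_\lambda)$ by $\|\cdot\|$ and $\|\cdot\|'$.

The next four lemmas are proved in Section 4. In the first one, orthogonality alone would only bound the sum of the squares.

\begin{lemma}\label{key}
There are absolute constants $\eps_0,C>0$ such that, if $\eps\le\eps_0$,
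\[
\sum_{t\in\DD}\|\psi_{2t,2t}-\psi_{t,t}\|'\le C\eps.
\]
\end{lemma}

\begin{lemma}\label{zero}
For $m\in\DD$ and complex $|z|\le c/\sqrt m$, we have $|\log\E e^{zQ_m}-\sigma^2mz^2/2|\le C|z|$. Moreover $(\Lambda(\lambda)-\sigma^2\lambda^2/2)/\lambda^3$ is bounded by $C$ in absolute value for $0<|\lambda|\le c$, and has a limit $\kappa/6$ as $\lambda\to0$.
\end{lemma}

\begin{lemma}\label{tilt}
For $0<\lambda\le c$, the derivative $\Lambda'(\lambda)$ exists, $\Lambda'(\lambda)=\sigma^2\lambda+O(\lambda^2)$, and $|\E_\lambda Q_n-n\Lambda'(\lambda)|\le D$. For all $n\ge1$ and complex $|z|\le c/\sqrt n$,
\begin{equation}\label{cgf}
\big|\log\E_\lambda e^{zY_n}-\sigma^2nz^2/2\big|\le C(\lambda n+\sqrt n)|z|^2.
\end{equation}
\end{lemma}

For a finite signed measure $\pi$ on $\mathbb R$, put $H_\pi(y)=\int_{(y,\infty)}e^{-\lambda(u-y)}\pi(du)$. Let $\nu_n$ be the law of $Y_n$ under $\PP_\lambda$, and let $\mathcal N_n$ be the centered normal law with variance $\sigma^2n$. The density of $\mathcal N_n$ is at most $C/\sqrt n$, so
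\begin{equation}\label{gauss}
\lambda H_{\mathcal N_n}\le C/\sqrt n,\qquad |H_{\mathcal N_n}'|\le C/\sqrt n.
\end{equation}

\begin{lemma}\label{local}
For $0<\lambda\le c$ and all $n\ge1$, we have $\sup_y|H_{\nu_n}(y)-H_{\mathcal N_n}(y)|\le C/\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The convex function $\Lambda$ is differentiable on $[0,c]$, so $\Lambda'$ is continuous there. If $\alpha$ is small and $0<t\le\alpha$, Lemma \ref{tilt} therefore gives $\lambda\in(0,c]$ with $\Lambda'(\lambda)=\sigma t$ and $\sigma\lambda=t(1+O(t))$. Then $\Lambda^*(\sigma t)=\lambda\sigma t-\Lambda(\lambda)$, that is,
\begin{equation}\label{zeta}
t^3\zeta(t)=\tfrac12(t-\sigma\lambda)^2+\Lambda(\lambda)-\tfrac12\sigma^2\lambda^2.
\end{equation}
By Lemma \ref{zero}, $|\zeta(t)|\le C$ and $\zeta(0+)=\kappa/(6\sigma^3)$. Passing from $Q$ to $-Q$ changes $\zeta(t)$ into $-\zeta(-t)$ and $\kappa$ into $-\kappa$. As $\Lambda^*$ is continuous, the claims about $\zeta$ follow.

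Let $t=x/\sqrt n>0$ and $|u|\le D$. Put $y=n\sigma t+u-\E_\lambda Q_n$, so that $|y|\le2D$. By \eqref{density},
\[
\PP(Q_n>n\sigma t+u)=\E_\lambda\big(p_{(0,n]}^{-1};\,Y_n>y\big)=e^{-n\Lambda^*(\sigma t)+O(\lambda)}H_{\nu_n}(y).
\]
Let $M(v)=e^{v^2/2}(1-\Phi(v))$. By Lemma \ref{local} and \eqref{gauss},
\[
H_{\nu_n}(y)=H_{\mathcal N_n}(0)+O(n^{-1/2})=M(\sigma\lambda\sqrt n)+O(n^{-1/2}).
\]
Since $M(v)$ decreases and $vM(v)$ increases, $M(\sigma\lambda\sqrt n)=M(x)(1+O(t))$. Also $M(x)\ge c/(1+x)$. Hence
\[
\PP(Q_n>x\sigma\sqrt n+u)=e^{x^2/2-n\Lambda^*(\sigma t)}\,(1-\Phi(x))\Big(1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big).
\]
The case $u=0$ is \eqref{upper}, and the cases $u=\pm D$ give the assertion on bounded perturbations. The value $x=0$ follows by right continuity, and \eqref{lower} is \eqref{upper} for $-Q$.
\end{proof}

\section{Proofs of the lemmas}

We always take $\lambda$ so small that $e^\eps-1\le1/10$. Write $\sd$ for the standard deviation under $\PP_\lambda$. Since $|\psi-1|\le1/10$, a function of the past and a function of the future have correlation at most $1/10$ in absolute value. So, if $f$ depends on $w$ consecutive coordinates, induction on $N\in\DD$ and the inequality $2.2\le2^{4/3}$ give
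\begin{equation}\label{avg}
\sd\Big(\frac1N\sum_{l=0}^{N-1}f\circ T^{lw}\Big)\le N^{-1/3}\sd(f).
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}]
In this proof constants are absolute, and sums over scales $s,t$ run over $\DD$. Put
\[
\Gamma(x)=\log\psi\circ T^x,\qquad A_t(x)=\frac1t\sum_{u=0}^{t-1}\Gamma(x+u),\qquad \gamma(t)=\|A_t(0)-A_t(t)\|,
\]
\[
\beta(t)=\|\psi_{\infty,2t}-\psi_{\infty,t}\|'+\|\psi_{2t,\infty}-\psi_{t,\infty}\|'.
\]
Then $|\Gamma|\le\eps$ and $\beta(t)+\gamma(t)\le C\eps$. Conditional expectation is a contraction, so $\|\psi_{2t,2t}-\psi_{t,t}\|'\le\beta(t)$. Fix $L\in\DD$. It suffices to prove that
\[
S:=\sum_{t\le L}\big(\beta(t)+\gamma(t)\big)\le C\eps.
\]
We shall move the cut point $x$ so as to gain the fluctuation of $\Gamma$ at each scale; the total gain cannot exceed $2\eps$. The idea is that of Fernique's minoration for stationary Gaussian processes \cite{Fe}.

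\smallskip\noindent\emph{Step 1: $\beta$ is controlled by $\gamma$.}
Writing the densities on a finite window and letting the window grow, we find for $x\ge0$ that
\[
\Gamma(x)-\Gamma(0)=\log\psi_{x,\infty}\circ T^x-\log\psi_{\infty,x}.
\]
The first term on the right depends only on the future. Thus, up to a function of the future, $A_t(0)-A_t(t)$ equals $t^{-1}\sum_{u=0}^{t-1}(\log\psi_{\infty,u+t}-\log\psi_{\infty,u})$. Compare this with
\[
Z=\frac1t\sum_{u=0}^{t-1}(\psi_{\infty,u+t}-\psi_{\infty,u}).
\]
Under $\PP'_\lambda$, $Z$ is orthogonal to all functions of the future, because $\psi_{0,u}=1$. It is also a linear combination of the martingale differences $\psi_{\infty,b}-\psi_{\infty,b-1}$, with coefficient $b/t$ for $b\le t$. On $[e^{-\eps},e^\eps]$ the function $\log y-y$ is $2\eps$-Lipschitz. Hence, for $t\ge2$,
\[
\tfrac12\|\psi_{\infty,t}-\psi_{\infty,t/2}\|'\le\|Z\|'\le2\gamma(t)+\frac{2\eps}t\sum_{u=0}^{t-1}\|\psi_{\infty,2t}-\psi_{\infty,u}\|'
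\le2\gamma(t)+C\eps\Big(\frac\eps t+\sum_{s\le t}\frac st\,\beta(s)\Big).
\]
Time reversal leaves $\gamma$ and $\beta$ unchanged and gives the same bound for $\psi_{t,\infty}-\psi_{t/2,\infty}$. Sum over $2\le t\le L$. For small $\eps_0$ the terms in $\beta$ on the right are absorbed, and
\begin{equation}\label{step1}
S\le C\sum_{t\le L}\gamma(t)+C\eps.
\end{equation}

\smallskip\noindent\emph{Step 2: the increments of $\Gamma$ are nearly local.}
Let $t,N\in\DD$. By orthogonality there are $R,R'\in\{Nt,Nt+t,\dots,2Nt-t\}$ with
\[
\|\psi_{\infty,R+t}-\psi_{\infty,R}\|'+\|\psi_{R'+t,\infty}-\psi_{R',\infty}\|'\le N^{-1/2}\beta(Nt).
\]
For $0\le x\le t$ put $\tilde\Gamma(x)=\log\big(p_{(-R,t+R']}/(p_{(-R,x]}\,p_{(x,t+R']})\big)$. Passing again to the limit from finite windows, we see that
\[
\Gamma(x)-\tilde\Gamma(x)+\log\psi_{\infty,R+x}\circ T^{-R}+\log\psi_{R'+t-x,\infty}\circ T^{t+R'}
\]
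does not depend on $x$. Write $\osc=\max-\min$. Stationarity and Doob's inequality under $\PP_\lambda'$ give $\|\osc_{[0,t]}(\Gamma-\tilde\Gamma)\|\le CN^{-1/2}\beta(Nt)$. We use this in the following form.
\begin{itemize}
\item[($*$)] Let $h=\mathcal H(\Gamma(0),\dots,\Gamma(t))$, where $|\mathcal H(g)-\mathcal H(g')|\le\osc(g-g')$ for all $g,g'$. Then some $\tilde h$ depending on $4Nt$ consecutive coordinates satisfies $\|h-\tilde h\|\le CN^{-1/2}\beta(Nt)$.
\end{itemize}
The hypothesis holds when $\mathcal H$ is the difference of two nondecreasing functionals that commute with the addition of constants.

\smallskip\noindent\emph{Step 3: alternating averages and maxima.}
Let $q\in\DD$, $q\ge2$, and $N=(N_0q)^6$, where $N_0\in\DD$ is a large constant to be chosen. The constants $C$ below do not depend on $q$ or $N_0$. Given $r_0\in\DD$, put
\[
r_k=N^{4k}r_0,\qquad \rho_k=N^2r_k,\qquad B_k=\sum_{r_k\le t<r_{k+1}}\big(\beta(t)+\gamma(t)\big).
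\]
Let $I_k$ consist of the $2q$ points $8N\rho_ki$ and $8N\rho_ki+\rho_k$, $0\le i<q$. Define
\[
U_0(x)=A_{r_0}(x),\qquad U_{k+1}(x)=\max_{y\in I_k}\frac1{N^2}\sum_{l=0}^{N^2-1}U_k(x+y+lr_k),\qquad h_k=U_k-A_{r_k}.
\]
Since $N\ge8q$, $U_k(0)$ is a functional of $\Gamma$ on $[0,r_k)$. It is nondecreasing and commutes with the addition of constants. So $|h_k|\le2\eps$, and ($*$) applies to $h_k(0)$ with $t=r_k$. Put
\[
e_k=\E_\lambda h_k(0),\qquad v_k=\sd(h_k(0)),\qquad \bar h_k(x)=\frac1{N^2}\sum_{l=0}^{N^2-1}h_k(x+lr_k)-e_k.
\]
Then $e_0=v_0=0$ and
\begin{equation}\label{rec}
h_{k+1}(0)=e_k+\max_{y\in I_k}\big(A_{\rho_k}(y)-A_{r_{k+1}}(0)+\bar h_k(y)\big).
\end{equation}

In $\bar h_k$, replace $h_k$ by its approximation from ($*$), split the indices $l$ into residue classes modulo $4N$, and apply \eqref{avg} to each class. This gives
\[
\|\bar h_k(0)\|\le CN^{-1/3}(v_k+B_k).
\]
For $y\in I_k$, $[y,y+\rho_k)$ is a dyadic subinterval of $[0,r_{k+1})$. Telescoping along its dyadic ancestors gives $\|A_{\rho_k}(y)-A_{r_{k+1}}(0)\|\le B_k$. By \eqref{rec},
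\[
v_{k+1}\le\sqrt{2q}\,\big(B_k+\|\bar h_k(0)\|\big).
\]
For large $N_0$, the last two displays imply $\sum_{k<K}\|\bar h_k(0)\|\le C\sqrt q\,N^{-1/3}\sum_{k<K}B_k$ for every $K$. Taking expectations in \eqref{rec}, we get
\[
e_{k+1}-e_k\ge\E_\lambda\max_{I_k}A_{\rho_k}-\E_\lambda\Gamma(0)-\sqrt{2q}\,\|\bar h_k(0)\|.
\]
Sum over $k<K$, repeat the construction with $-\Gamma$, and add the two results. Since $e_K\le2\eps$,
\begin{equation}\label{gain}
\sum_{k<K}\E_\lambda\osc_{I_k}A_{\rho_k}\le4\eps+CqN^{-1/3}\sum_{k<K}B_k.
\end{equation}

\smallskip\noindent\emph{Step 4: return to $L^2$.}
Let $\chi_q(t)$ be the largest $\chi$ with $\PP_\lambda(|A_t(0)-A_t(t)|\ge\chi)\ge1/q$. Apply ($*$) with $t=2\rho_k$ to $f=A_{\rho_k}(0)-A_{\rho_k}(\rho_k)$. We get $\tilde f$, depending on $8N\rho_k$ consecutive coordinates, with $d:=\|f-\tilde f\|\le CN^{-1/2}B_k$. By Chebyshev's inequality, the event $\{|\tilde f|\ge\chi_q(\rho_k)-\sqrt{2q}\,d\}$ has probability at least $1/(2q)$. Its translates by $8N\rho_ki$, $0\le i<q$, depend on disjoint windows. Given the earlier ones, each has probability at least $e^{-\eps}/(2q)\ge1/(4q)$. So one of them occurs with probability at least $1-e^{-1/4}>1/5$. Since $\osc_{I_k}A_{\rho_k}\ge\max_{i<q}|f\circ T^{8N\rho_ki}|$, it follows that
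\[
\chi_q(\rho_k)\le5\,\E_\lambda\osc_{I_k}A_{\rho_k}+C\sqrt q\,N^{-1/2}B_k.
\]

Insert this in \eqref{gain}, keeping the $k$ with $\rho_k\le L$. For these, $\sum B_k\le S+C\eps\log N$. As $r_0$ runs over the $4\log_2N$ elements of $\DD\cap[1,N^4)$, the $\rho_k$ run over all $t\in\DD$ with $t\ge N^2$. For smaller $t$ we use $\chi_q(t)\le2\eps$. As $qN^{-1/3}\log N\le6/N_0$, we obtain
\[
\sum_{t\le L}\chi_q(t)\le C\eps\log(N_0q)+CS/N_0.
\]
Integrating the squared quantile function over the intervals $(1/q,2/q]$ gives $\gamma(t)\le\sum_{q\in\DD,\,q\ge2}q^{-1/2}\chi_q(t)$. With \eqref{step1}, this yields $S\le C\eps\log N_0+CS/N_0$. Since $S<\infty$, a large absolute $N_0$ gives $S\le C\eps$.
\end{proof}

The remaining proofs use a moment bound, in which $\PP_0=\PP$.

\begin{lemma}\label{moments}
Let $0\le\lambda\le c$, and suppose that $\E_\lambda Y_m^2\le Bm$ for all $m\in\DD$. There is $b\in(0,c_0]$, depending only on $B$ and the parameters, such that $\E_\lambda e^{\pm bY_n/\sqrt n}\le2$ for all $n\ge1$.
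\end{lemma}

\begin{proof}
The binary expansion of $n$ gives $\E_\lambda Y_n^2\le B'n$, with $B'$ depending on $B$ and $D$. Let $k=10^4$. For $n\le k$ and small $b$, the claim follows from (A1), (A2), \eqref{density} and Jensen's inequality. For $n>k$ we use induction. Split $(0,n]$ into $k$ blocks of lengths $m\le2n/k$, and let $z=\pm b/\sqrt n$. Expanding the exponential, we get
\[
\E_\lambda e^{zY_m}\le1+B'b^2\frac mn+\Big(\frac mn\Big)^{3/2}\E_\lambda e^{b|Y_m|/\sqrt m}\le1+\frac mn\Big(B'b^2+4\sqrt{2/k}\Big).
\]
Each cut costs a factor of at most $e^{\eps+2Db}$. So $\log\E_\lambda e^{zY_n}\le B'b^2+4\sqrt{2/k}+k(\eps+2Db)$. This is less than $\log2$ when $k\eps\le1/10$ and $b$ is small.
\end{proof}

We shall also use a consequence of Cauchy's estimates and the Schwarz lemma:
\begin{itemize}
\item[(S)] If $g$ is analytic and $|g|\le B$ on $|z|\le r$, then the sum of its Taylor terms of degree at least $k$ is bounded there by $(k+1)B(|z|/r)^k$.
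\end{itemize}
Logarithms of moment generating functions are taken on discs where these functions are within $1/2$ of $1$.

\begin{proof}[Proof of Lemma \ref{zero}]
By Lemma \ref{limits}, Lemma \ref{moments} applies with $\lambda=0$. Taking $n=\lfloor b^2/u^2\rfloor$ gives $\Lambda(u)\le Cu^2$ for $|u|\le c$. Hence, for all $n$ and $0\le u\le c$,
\begin{equation}\label{subg}
\E e^{u|Q_n|}\le Ce^{Cnu^2}.
\end{equation}

We first choose a better version of $Q$. By \eqref{density}, $|\lambda^{-1}\log p_{(0,n]}-Q_n|\le5D+Cn\lambda$. So, along a sequence $\lambda\downarrow0$, the variables $\lambda^{-1}\log p_{(0,n]}$ converge weakly in $L^2(\PP)$ for every $n$. Let $F_n$ be the centered limit, and $F(a,b]$ its translates. Then $|F_n-Q_n|\le C$. The centered variable
\[
W_t=F(-t,t]-F(-t,0]-F(0,t]
\]
is, up to a constant, the weak limit of $\lambda^{-1}\log\psi_{t,t}$. The latter variables are bounded by $16D$, and on each fixed window $\PP'_\lambda\to\PP$ in total variation. Put $d_1=1$ and $d_{2t}=\|W_{2t}-W_t\|_{L^2(\PP)}$. Lemma \ref{key} and weak lower semicontinuity of the norm give $\sum_{t\in\DD}d_t\le C$. For $m\in\DD$ let
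\[
\eta_m=\sum_{t\in\DD,\,t\le m}(t/m)^{1/2}d_t,\qquad \bar\eta_m=\sum_{t\in\DD,\,t\ge m}\eta_t.
\]
Then $\bar\eta_1\le C$ and $\bar\eta_m\to0$.

Let $|z|\le\min(c,A/\sqrt m)$ and $V=F(-m,0]+F(0,m]$. Let $f$ be a centered function of the window $(-t,t]$, where $1\le t\le m$. It is independent of $V'=F(-m,-t]+F(t,m]$, and $\|V-V'\|_{L^4(\PP)}\le C\sqrt t$. By H\"older's inequality and \eqref{subg},
\[
|\E(e^{zV}f)|=\big|\E\big((e^{zV}-e^{zV'})f\big)\big|\le C_A|z|\sqrt t\,\|f\|_{L^2(\PP)}.
\]
Write $e^{zW_m}=1+zW_m+O(|z|^2)$ and $W_m=W_1+\sum_{t\in\DD,\,t<m}(W_{2t}-W_t)$. We obtain
\begin{equation}\label{double}
\big|\E e^{zF_{2m}}-(\E e^{zF_m})^2\big|\le C_A\sqrt m\,|z|^2\eta_m.
\end{equation}

On $|z|\le c/\sqrt m$ put $G_m(z)=\log\E e^{zF_m}=G_m''(0)z^2/2+R_m(z)$. By \eqref{double}, $|G_{2m}-2G_m|\le C\eta_m/\sqrt m$ on $|z|\le c/\sqrt{2m}$. By (S), $|G_{2m}''(0)-2G_m''(0)|\le C\sqrt m\,\eta_m$ and $|R_{2m}-2R_m|\le Cm|z|^3\eta_m$. Since $G_m''(0)/m\to\sigma^2$, summation gives, for $t\le m$ in $\DD$ and $|z|\le c/\sqrt m$,
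\begin{equation}\label{third}
\Big|\frac{G_m''(0)}m-\sigma^2\Big|\le\frac{C\bar\eta_m}{\sqrt m},\qquad\Big|\frac{R_m(z)}m-\frac{R_t(z)}t\Big|\le C\bar\eta_t|z|^3.
\end{equation}
Take $t=1$. As $R_1(z)=O(|z|^3)$ and $\log\E e^{zQ_m}=G_m(z)+O(|z|)$, the first claim follows.

For small real $\lambda\neq0$, let $m$ be the largest element of $\DD$ with $|\lambda|\le c/\sqrt m$. The first claim and Lemma \ref{limits} give $\Lambda(\lambda)=\sigma^2\lambda^2/2+O(|\lambda|^3)$. By \eqref{third}, $R_t'''(0)/t$ has a limit $\kappa$, and
\[
G_m(\lambda)/m=\sigma^2\lambda^2/2+\kappa\lambda^3/6+o(|\lambda|^3).
\]
For fixed $A\in\DD$, \eqref{double} and $\E e^{\lambda F_n}\ge1$ show that $(Am)^{-1}\log\E e^{\lambda F_{Am}}$ differs from $G_m(\lambda)/m$ by $o(|\lambda|^3)$. By Lemma \ref{limits}, it differs from $\Lambda(\lambda)$ by at most $C|\lambda|^3/A$. Let $\lambda\to0$ and then $A\to\infty$.
\end{proof}

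\begin{proof}[Proof of Lemma \ref{tilt}]
Let $c_2$ be the constant $c$ of Lemma \ref{zero}. Let $m_0$ be the largest element of $\DD$ with $2\lambda\sqrt{m_0}\le c_2$, so that $m_0$ is of order $\lambda^{-2}$. We now write
\[
s_n=\|Y_n\|,\qquad G_n(z)=\log\E_\lambda e^{zY_n}=s_n^2z^2/2+R_n(z).
\]

\smallskip\noindent\emph{Short blocks.}
Let $m\in\DD$, $m\le m_0$, and $|z|\le c/\sqrt m$. By \eqref{density} and Lemma \ref{zero},
\[
\E_\lambda e^{zQ_m}=e^{-m\Lambda(\lambda)}\big(\E e^{(\lambda+z)Q_m}+O(\lambda)\big)=e^{\sigma^2m(\lambda z+z^2/2)}\big(1+O(\lambda+|z|)\big).
\]
Here $\lambda+|z|$ is small and is $O(m^{-1/2})$. Taking logarithms and using (S), we get \eqref{cgf} for $n=m$, together with
\begin{equation}\label{short}
\E_\lambda Q_m=\sigma^2\lambda m+O(1),\qquad s_m^2=\sigma^2m+O(\sqrt m),\qquad|R_m(z)|\le Cm|z|^3.
\end{equation}

\smallskip\noindent\emph{The variance of long blocks.}
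We use a doubling argument, as Ibragimov \cite{Ib} does under summable maximal correlations; Lemma \ref{key} takes the place of that assumption. For small $\lambda$ we have $s_{m_0}\ge c/\lambda\ge30D$. By induction,
\begin{equation}\label{growth}
s_{2m}\ge\sqrt{1.8}\,s_m-2D\ge2^{1/3}s_m\qquad(m\in\DD,\ m\ge m_0).
\end{equation}
We claim that, for $m_0\le t\le m$ in $\DD$,
\begin{equation}\label{proj}
\|\E_\lambda(Y_m\mid\omega_1,\dots,\omega_t)\|\le C(t/m)^{1/6}s_m.
\end{equation}
Let $f$ be a function of $\omega_1,\dots,\omega_t$ with $\sd(f)=1$, and let $N$ be the largest element of $\DD$ with $N^2\le m/t$. For $0\le l<N$, the binary expansion of $l$ and \eqref{growth} give
\[
\|Y(lt,lt+m]-Y_m\|\le2s_{lt}+4D\le Cs_{Nt}\le C(Nt/m)^{1/3}s_m.
\]
By stationarity, $\Cov(f,Y_m)=\Cov(f\circ T^{lt},Y(lt,lt+m])$. Averaging over $l$ and using \eqref{avg}, we get $|\Cov(f,Y_m)|\le N^{-1/3}s_m+C(Nt/m)^{1/3}s_m$. This proves \eqref{proj}.

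Put $f_{m_0}=\psi_{m_0,m_0}-1$, and $f_t=\psi_{t,t}-\psi_{t/2,t/2}$ for $t\in\DD$, $t>m_0$. By Lemma \ref{key}, $\sum_t\|f_t\|'\le C\lambda$. Past and future are independent under $\PP'_\lambda$, so \eqref{proj} gives, with $t$ running over $\DD\cap[m_0,m]$,
\[
\big|\E_\lambda\big(Y(-m,0]\,Y_m\big)\big|=\Big|\sum_t\E'_\lambda\big(Y(-m,0]\,Y_m\,f_t\big)\Big|\le Cs_m^2\sum_t(t/m)^{1/6}\|f_t\|'.
\]
Consequently
\[
\sum_{m\in\DD,\,m\ge m_0}\Big|\frac{s_{2m}}{\sqrt2\,s_m}-1\Big|\le C\lambda+\sum_{m\in\DD,\,m\ge m_0}\frac{2D}{s_m}\le C\lambda.
\]
With \eqref{short}, this proves that $s_m^2=\sigma^2m(1+O(\lambda))$ for all $m\ge m_0$ in $\DD$.

\smallskip\noindent\emph{Conclusion.}
Lemma \ref{moments} now applies to $\PP_\lambda$, so $G_n$ is defined on $|z|\le c/\sqrt n$ for every $n$. The bounds on $\psi$ and on the defect give
\begin{equation}\label{cut}
|G_n(z)-G_m(z)-G_{n-m}(z)|\le C(\lambda+|z|)\qquad(0<m<n,\ |z|\le c/\sqrt n).
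\end{equation}
For $m\ge m_0$, (S) yields $|R_{2m}-2R_m|\le C\lambda m^{3/2}|z|^3$. Starting from \eqref{short} and summing a geometric series, we get $|R_m(z)|\le C\lambda m^{3/2}|z|^3$ for $m\ge m_0$ in $\DD$. Thus \eqref{cgf} holds for all $n\in\DD$.

By (S), the left side of \eqref{cut} is also at most $C(\lambda n+\sqrt n)|z|^2$. For general $n$, remove repeatedly the largest possible block with length in $\DD$. The remaining length is at least halved each time, so the errors sum to the bound \eqref{cgf}.

Finally, as in Lemma \ref{limits}, there is $a$ with $|\E_\lambda Q_n-na|\le D$ for all $n$. By \eqref{short} with $m=m_0$, $a=\sigma^2\lambda+O(\lambda^2)$. For small real $z\ne0$ and $n=\lfloor c^2/z^2\rfloor$, Lemma \ref{limits}, \eqref{density} and \eqref{cgf} give
\[
n\big(\Lambda(\lambda+z)-\Lambda(\lambda)-az\big)=G_n(z)+O(1)=O(1).
\]
Hence $\Lambda'(\lambda)=a$.
\end{proof}

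\begin{proof}[Proof of Lemma \ref{local}]
We use an induction on convolutions in the manner of Bergstr\"om \cite{Be}. Put $\pi_n=\nu_n-\mathcal N_n$ and $|\pi|_\lambda=\sup_y|H_\pi(y)|$. Let $\|\pi\|_{TV}$ denote the total variation norm, so that $|\pi*\pi'|_\lambda\le|\pi|_\lambda\|\pi'\|_{TV}$.

\smallskip\noindent\emph{Low frequencies.}
For all real $t$,
\begin{equation}\label{fourier}
|\hat\pi_n(t)|\le C(\lambda+|t|)(1+nt^2).
\end{equation}
This is trivial for $|t|>c$. Otherwise cut $(0,n]$ into at most $1+Cnt^2$ blocks of length at most $c^2/t^2$. Each cut changes the characteristic function by $O(\lambda+|t|)$. By \eqref{cgf}, so does the replacement of a block by a normal variable.

For $n\ge2$ let $m=\lfloor n/2\rfloor$, $m'=n-m$ and $\mu_n=\nu_m*\nu_{m'}$. Then
\begin{equation}\label{berg}
\mu_n-\mathcal N_n=\pi_m*\pi_{m'}+\varrho_n,\qquad\varrho_n=\pi_m*\mathcal N_{m'}+\mathcal N_m*\pi_{m'}.
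\end{equation}
By Fourier inversion and \eqref{fourier},
\begin{equation}\label{linear}
|\varrho_n|_\lambda\le\int\frac{|\hat\varrho_n(t)|}{|\lambda+it|}\,dt\le\frac C{\sqrt n}.
\end{equation}
In the same way, the density of $\varrho_n$ is bounded by $C(\lambda+n^{-1/2})/\sqrt n$. Also $\int u^2|\varrho_n|(du)\le Cn$. By Chebyshev's inequality, $\|\varrho_n\|_{TV}\le C(\lambda+n^{-1/2})^{2/3}$.

\smallskip\noindent\emph{Smallness up to a fixed frequency.}
For $\tau>0$ define the submultiplicative seminorm
\[
[\pi]=\inf\{\|\pi'\|_{TV}:\ \hat\pi'=\hat\pi\text{ on }[-\tau,\tau]\}.
\]
Convolution with a rescaled Schwartz function whose Fourier transform is $1$ on $[-\tau,\tau]$ shows that the laws of two variables $V,V'$ differ by at most $C\tau\,\E|V-V'|$ in this seminorm. Hence $[\pi_n]\le C\tau\sqrt n$ and $[\nu_n-\mu_n]\le C(\tau+\lambda)$. By \eqref{berg},
\[
[\pi_n]\le[\pi_m][\pi_{m'}]+C(\lambda+n^{-1/2})^{2/3}+C(\tau+\lambda).
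\]
Choose $n_0$ large, then $\tau$ small, and assume $\lambda\le\tau/52$. Using the first bound for $n\le n_0$ and induction for $n>n_0$, we obtain $[\pi_n]\le1/20$ for all $n$. From now on $\tau$ is fixed.

\smallskip\noindent\emph{Smoothing.}
Let $K$ be the Fej\'er probability measure whose Fourier transform is supported in $[-\tau,\tau]$. It gives mass at most $1/10$ to $\{|u|>13/\tau\}$. Put $f=H_{\mu_n}-H_{\mathcal N_n}$ and $h=\sup|f|$. The function $e^{-\lambda y}H_{\mu_n}(y)$ is nonincreasing, so \eqref{gauss} gives
\[
f(y+u)\le e^{\lambda u}f(y)+C/\sqrt n\qquad(0\le u\le26/\tau),
\]
where $\lambda u\le1/2$. Take $y_0$ with $|f(y_0)|\ge0.9h$. If $f(y_0)>0$, then $f\ge h/2-C/\sqrt n$ on $[y_0-26/\tau,y_0]$. Otherwise $-f\ge h/2-C/\sqrt n$ on $[y_0,y_0+26/\tau]$. At the midpoint of that interval, $|f*K|\ge h/3-C/\sqrt n$. In $\pi_m*\pi_{m'}*K$ we may replace $\pi_{m'}$ by any measure with the same Fourier transform on $[-\tau,\tau]$. So \eqref{berg} and \eqref{linear} give
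\[
h\le3|\pi_m|_\lambda[\pi_{m'}]+C/\sqrt n\le\tfrac3{20}|\pi_m|_\lambda+C/\sqrt n.
\]

\smallskip\noindent\emph{Induction.}
The bounds on $\psi$ and on the defect imply
\[
e^{-\eps-4D\lambda}H_{\mu_n}(y+2D)\le H_{\nu_n}(y)\le e^{\eps+4D\lambda}H_{\mu_n}(y-2D).
\]
By \eqref{gauss}, $|\pi_n|_\lambda\le2h+C/\sqrt n$. As $n\le3m$, we get
\[
\sqrt n\,|\pi_n|_\lambda\le\tfrac{3\sqrt3}{10}\sqrt m\,|\pi_m|_\lambda+C.
\]
Since $3\sqrt3/10<1$ and $|\pi_1|_\lambda\le1$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{sharp}}

Let $Z,g_1,g_2,\dots$ be independent standard normal variables, and $S_n=g_1+\dots+g_n$.

\smallskip
(i) Let $h(u)=\operatorname{sign}(u)(b-\mathbf 1_{\{|u|\le1\}})$, where $b\in(0,1)$ is chosen so that $\E Zh(Z)=0$. For $v>0$,
\[
\bar h(v):=\E h(Z+v)=e^{-v^2/2}\,\E\Big[Zh(Z)\Big(\frac{\sinh vZ}Z-\sinh v\Big)\Big]>0,
\]
because both factors have the sign of $|Z|-1$. For $m\ge2$ put
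\[
Q_n^{(m)}=S_n+\frac1m\sum_{i=0}^{n-m}h\Big(\frac{S_{i+m}-S_i}{\sqrt m}\Big).
\]
This functional is centered and has defect at most $1$. Its two terms are uncorrelated, so its limiting variance satisfies $1\le\sigma_m^2\le1+2/m$. Let $\Lambda_m$ be its function $\Lambda$, and $J_m(u)=\Lambda_m(u)-\sigma_m^2u^2/2$. By symmetry $J_m$ is even, so Lemma \ref{zero} gives $J_m(u)=o(|u|^3)$ for fixed $m$. Shifting the mean of each $g_i$ to $u>0$ and applying Jensen's inequality, we get $\Lambda_m(u)\ge u^2/2+u\bar h(u\sqrt m)/m$. Therefore
\begin{equation}\label{ex}
J_m(u)\ge\frac um\,\bar h(u\sqrt m)-\frac{u^2}m.
\end{equation}

Let $Q=\sum_{j\ge1}2^{-j}Q^{(m_j)}$, where $2\le m_1<m_2<\cdots$ and the terms are built from independent Gaussian sequences. Then (A1) and (A2) hold, $0<\sigma<1$, and $\zeta(0)=0$ by symmetry. The uniform bounds of Lemma \ref{limits} give
\[
\Lambda(\lambda)-\sigma^2\lambda^2/2=\sum_iJ_{m_i}(2^{-i}\lambda).
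\]
Evaluate this at $\lambda_j=2^j/\sqrt{m_j}$. By \eqref{ex}, the terms with $i\ge j$ sum to at least $8^{-j}\bar h(1)\lambda_j^3-\lambda_j^4$, whatever the later $m_i$ are. The terms with $i<j$ are $o(\lambda_j^3)$ as $m_j\to\infty$. We can thus choose the $m_j$ successively so that $\lambda_j\to0$ and
\[
\Lambda(\lambda_j)-\sigma^2\lambda_j^2/2\ge jw(\lambda_j)\lambda_j^3.
\]
Put $t_j=\Lambda'(\lambda_j)/\sigma$. Then $t_j\sim\sigma\lambda_j$, so $t_j\le\lambda_j$ for large $j$, and \eqref{zeta} gives $\zeta(t_j)\ge jw(t_j)$.

\smallskip
(ii) Take $\omega_i=g_i$ and
\[
Q_n=\sum_{i=1}^ng_i\sqrt{1+V_i},\qquad V_i=\sum_{j\ge1:\ 4^j<i}\frac{2^{-j}}{2j}\operatorname{sign}\big(S_{i-1}-S_{i-1-4^j}\big).
\]
Then $|V_i|\le1/2$ and $\E V_i=0$, so $Q$ is a martingale with $\E Q_n^2=n$, and (A1) holds. Its defect is $\Delta_{m,n}=\sum_{i\le n}g_{m+i}d_i$, where $d_i$ is predictable and $|d_i|\le\sum_{j\ge1:\,4^j\ge i}2^{-j}/(2j)$. Hence $\sum_id_i^2\le\sum_jj^{-2}<2$. So the defects are conditionally subgaussian, uniformly in $m$ and $n$.

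Let $\lambda>0$ be small, and let $\tilde\E$ denote expectation under the conjugate measure of Grama and Haeusler \cite{GH}. Under this measure the variables $g_i-\lambda\sqrt{1+V_i}$, $i\le n$, are independent standard normal, and
\[
\log\E e^{\lambda Q_n}=\log\tilde\E\exp\Big\{\frac{\lambda^2}2\sum_{i\le n}(1+V_i)\Big\}\ge\frac{\lambda^2}2\Big(n+\sum_{i\le n}\tilde\E V_i\Big).
\]
Every drift is at least $\lambda/2$. So the $j$th sign in $V_i$ has $\tilde\E$-expectation at least $\E\operatorname{sign}(Z+2^{j-1}\lambda)\ge c\min(1,2^j\lambda)$. It follows that
\begin{equation}\label{loglog}
\liminf_n\frac1n\log\E e^{\lambda Q_n}\ge\frac{\lambda^2}2+c\lambda^3\log\log\frac1\lambda.
\end{equation}

Suppose that the tail bound in (ii) held, and let $3\lambda\le\alpha$. Use that bound for $\PP(Q_n>nt)$ when $0\le t\le3\lambda$. For $t>3\lambda$ use $\PP(Q_n>nt)\le e^{-nt^2/3}$, which holds because $1+V_i\le3/2$. Integrating against $e^{n\lambda t}$ gives
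\[
\limsup_n\frac1n\log\E e^{\lambda Q_n}\le\frac{\lambda^2}2+27C\lambda^3.
\]
For small $\lambda$ this contradicts \eqref{loglog}.\qed

\end{document}
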